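\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cyc}{\mathrm{cyc}}

\numberwithin{equation}{section}

\begin{document}

\title[The least lattice programming gap for a given determinant]
{On the least lattice programming gap for a given determinant in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aliev bounded the lattice programming gap $\gap(\Lambda,l)$ of a lattice $\Lambda\subset\Z^k$ from below in terms of the cost vector $l$ and $N=\det(\Lambda)$. For fixed $l\in\Q^k_{>0}$ we study the amount $E_l(N)$ by which the least gap over all lattices of determinant $N$ exceeds this bound. For $k=2$ we show that $E_l(N)$ has order $(\log N)^{1/4}$ outside a set of arbitrarily small upper density, and that $E_l(N)/(\log N)^{1/2}$ is unbounded. The latter improves a bound of Coppersmith for double-loop networks. For $k=3$, using Xue's recent computer-assisted classification of the thinnest lattice coverings by a tetrahedron, we show that $E_l(N)>N^{1/15-\epsilon}$ for almost all $N$.
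\end{abstract}

\maketitle

\section{Introduction and statement of results}

Let $\Lambda\subset\Z^k$ be a $k$-dimensional lattice, $k\ge2$, and let $l\in\Q^k_{>0}$. Problems of the form
\begin{equation}\label{group}
\min\{l\cdot x:\ x\equiv r\ (\mathrm{mod}\ \Lambda),\ x\ge0\},\qquad r\in\Z^k,
\end{equation}
arise when the sign constraints on the basic variables of an integer program are dropped (Gomory \cite{Go}). Following Ho\c{s}ten and Sturmfels \cite{HS}, the maximum of (\ref{group}) over $r$ is called the {\em lattice programming gap} and is denoted by $\gap(\Lambda,l)$.

Let $\Delta=\{x\in\R^k_{\ge0}:x_1+\dots+x_k\le1\}$. For a lattice $\Gamma\subset\R^k$ let $\rho(\Delta,\Gamma)$ be the least $R$ with $R\Delta+\Gamma=\R^k$, and let $\rho_k$ be the infimum of $\rho(\Delta,\Gamma)$ over the lattices of determinant one. Aliev \cite[Theorem 1.2]{Al} proved that
\begin{equation}\label{aliev}
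\gap(\Lambda,l)\ge\rho_k(\det(\Lambda)\,l_1\cdots l_k)^{1/k}-\sum_{i=1}^kl_i,
\end{equation}
and that the constant $\rho_k$ cannot be increased, even for knapsack problems.

The right hand side of (\ref{aliev}) depends on $\Lambda$ only through its determinant. The best bound with this property is obtained by adding to it the {\em excess}
\[
E_l(N)=\min_{\det(\Lambda)=N}\gap(\Lambda,l)-\rho_k(Nl_1\cdots l_k)^{1/k}+\sum_{i=1}^kl_i .
\]
Thus $E_l(N)$ measures exactly how far (\ref{aliev}) can be improved. We define $E^{\cyc}_l(N)$ in the same way, with the minimum restricted to the lattices for which $\Z^k/\Lambda$ is cyclic. These are the lattices that come from knapsack problems and from relaxations induced by a single row. Clearly $0\le E_l(N)\le E_l^{\cyc}(N)$. The equidistribution of Hecke points \cite{COU} gives $E^{\cyc}_l(N)=o(N^{1/k})$, so the excess is a term of second order. We study it in the two dimensions $k\ge2$ in which $\rho_k$ is known: $\rho_2=\sqrt3$ (F\'ary \cite{Fa}) and $\rho_3=(250/21)^{1/3}$ (Xue \cite{Xue}). When $l=(1,\dots,1)$ we omit the subscript $l$.

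For $k=2$ and unit costs, $E^{\cyc}(N)+\sqrt{3N}-2$ is the least diameter of a directed double-loop network with $N$ nodes. This quantity has been studied since the work of Wong and Coppersmith \cite{WC}; see \cite{FYAV,EH,BCH}, and \cite{AMZ} for noncyclic groups. The best general upper bound that we know is $E^{\cyc}(N)=O(N^{1/4})$, due to Hwang and Xu \cite{HX}, with a better constant obtained by R{\o}dseth \cite{Ro}. In the other direction, Coppersmith showed that the least diameter of a double-loop network exceeds $\sqrt{3N}+c(\log N)^{1/4}$ for some $c>0$ and infinitely many $N$ (see the survey \cite{BCH}).

Our first result determines the order of the excess for a typical determinant.

\begin{theo}\label{typical}
Let $l\in\Q^2_{>0}$ and $\lambda\ge1$. The inequalities
\[
\lambda^{-1}(\log N)^{1/4}\le E_l(N)\le E_l^{\cyc}(N)\le\lambda(\log N)^{1/4}
\]
hold for all positive integers $N$ outside a set of upper density $O_l(\lambda^{-2})$.
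\end{theo}

The lower bound is a short counting argument that recovers Coppersmith's exponent, and we claim no novelty for it. The main point is the upper bound, which replaces $N^{1/4}$ by $(\log N)^{1/4}$ for most $N$. Its proof is a variance estimate for norms of Eisenstein integers. The problem resembles that of finding sums of two squares in almost all very short intervals (Hooley \cite{Ho}). Here, however, we can average over two parameters, and this reduces the main correlations to counts in progressions with small moduli.

The second result shows that the maximal order is larger than the square of the typical order.

\begin{theo}\label{extreme}
Let $l\in\Q^2_{>0}$ and $0<c<(\log2)/4$. For infinitely many $N$,
\[
E_l(N)>(\log N)^{1/2}\exp\left(c\,\frac{\log\log N}{\log\log\log N}\right).
\]
\end{theo}

This doubles the exponent in Coppersmith's bound, and it applies to all abelian groups of order $N$. The determinants are built by the Chinese remainder theorem, as are the long gaps between sums of two squares in \cite{Ri} and the double-loop networks with prescribed excess in \cite{ZX}. The exponential factor comes from making one prime exclude all the lattice points on a circle.

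In dimension three the excess is typically at least a power of $N$.

\begin{theo}\label{three}
Let $l\in\Q^3_{>0}$. For all $X\ge1$ and $h\ge1$,
\[
\#\{N\le X:\ E_l(N)\le h\}=O_l(X^{1/2}h^{15/2}).
\]
\end{theo}

Taking $h=X^{1/15-\epsilon/2}$ gives the following strengthening of (\ref{aliev}).

\begin{coro}\label{cor}
Let $l\in\Q^3_{>0}$ and $0<\epsilon<1/15$. For all $N$ outside a set of density zero, every lattice $\Lambda\subset\Z^3$ of determinant $N$ satisfies
\[
\gap(\Lambda,l)>\left(\tfrac{250}{21}\,Nl_1l_2l_3\right)^{1/3}+N^{1/15-\epsilon}.
\]
\end{coro}

For unit costs this bounds the diameter of every abelian Cayley digraph of order $N$ with three generators. The best previous bound is $(250N/21)^{1/3}-3$, which is attained when $N=84t^3$ (see \cite[Corollary 1.4]{Xue}). We know of no earlier proof that the excess is unbounded for $k=3$. Theorem \ref{three} and Corollary \ref{cor} rely on the uniqueness of the thinnest lattice covering by a tetrahedron, proved with computer assistance in the preprint \cite{Xue} and stated in Section \ref{sec3d}. Theorems \ref{typical} and \ref{extreme} are independent of it. We do not know whether the exponents $1/2$ in Theorem \ref{extreme} and $1/15$ in Corollary \ref{cor} are optimal.

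\section{$\gap(\Lambda,l)$ and norms of Eisenstein integers}

By \cite[Lemma 3.1]{Al} (see also \cite{MS}),
\begin{equation}\label{radius}
\gap(\Lambda,l)+\sum_{i=1}^kl_i=\rho(\Delta,\diag(l)\Lambda).
\end{equation}
Scaling $l$ scales the excess by the same factor. From now on we therefore assume that $l$ is a primitive integer vector, and we put $L=l_1\cdots l_k$. Implied constants may depend on $l$. Since $\diag(l)\Lambda$ is a sublattice of $\Z^k$ of determinant $L\det(\Lambda)$, (\ref{radius}) gives
\begin{equation}\label{unit}
E_l(N)\ge E(LN).
\end{equation}

Until Section \ref{sec3d} let $k=2$. Put $\omega=(-1+\sqrt{-3})/2$ and
\[
Q(x,y)=|x+y\omega|^2=x^2-xy+y^2 .
\]
The values of $Q$ on $\Z^2$ will be called {\em norms}. If $p\equiv2\pmod3$ is prime, no norm is congruent to $p$ modulo $p^2$. For integers $u,v,D_1,D_2$ set
\begin{gather*}
\Phi=uD_1+vD_2-u^2-uv-v^2,\qquad \alpha=D_1+D_2\omega,\\
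\beta=\alpha-\sqrt{-3}\,(v-u\omega)=(D_1-2u-v)+(D_2-u-2v)\omega .
\end{gather*}
Expanding, we find
\begin{equation}\label{identity}
|\alpha|^2-|\beta|^2=3\Phi .
\end{equation}
The next two lemmas combine (\ref{identity}) with the classical L-shaped diagrams of \cite{WC,FYAV}. We include the short proofs.

\begin{lemma}\label{necessary}
If $E(N)\le h\le\sqrt N$, then there are integers $D,d$ such that $|D-\sqrt{3N}|\le18h$, $|d|\le18h$, and $Q(D,d)-3N$ is a norm not exceeding $6h\sqrt N$.
\end{lemma}

\begin{proof}
Let $\Lambda$ attain $E(N)$. Order $\Z^2_{\ge0}$ by $x_1+x_2$, breaking ties lexicographically, and let $S$ consist of the first point of each coset of $\Lambda$. The order is compatible with addition, so $S$ is closed under decreasing coordinates within $\Z^2_{\ge0}$.

Let $z$ be a coordinatewise minimal point of $\Z^2_{\ge0}\setminus S$ with $z_1,z_2>0$, and let $z'\in S$ be congruent to $z$. If $z_i'>0$, then $z-e_i$ and $z'-e_i$ are distinct congruent points of $S$, which is impossible. Hence $z\in\Lambda$. Then $z-e_1$ is the point of $S$ congruent to $-e_1$, so there is at most one such $z$. It follows that $S$ is the set of integer points of
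\[
[0,u)\times[0,D_1-u)\ \cup\ [0,D_2-v)\times[0,v)
\]
for some integers $u,v\ge1$ and $D_1,D_2\ge u+v$. (If $S$ is a rectangle, take $D_1=D_2=u+v$.) Counting points gives $N=\Phi$.

Put $R=\max(D_1,D_2)$ and $R'=\min(D_1,D_2)$. The gap of $\Lambda$ is $R-2$, so $R\le\sqrt{3N}+h\le3\sqrt N$. With $D=D_1$ and $d=D_1-D_2$ we have $Q(D,d)=|\alpha|^2=R^2-|d|R'$. By (\ref{identity}), $Q(D,d)-3N=|\beta|^2$ and
\[
0\le|\beta|^2+|d|R'=R^2-3N\le2Rh\le6h\sqrt N .
\]
Since $N\le(u+v)R\le R'R$, we get $|d|\le2R^2h/N\le18h$. The bound on $D$ follows from $R-|d|\le D\le R$ and $0\le R-\sqrt{3N}\le h$.
\end{proof}

\begin{lemma}\label{sufficient}
Let $u,v\ge1$ and $D_1,D_2\ge u+v$ be integers. The lattice $\Gamma$ spanned by
\begin{equation}\label{basis}
(u,v)\quad\text{and}\quad(D_2-v,\ u+v-D_1)
\end{equation}
has determinant $\Phi$, and $\rho(\Delta,\Gamma)\le\max(D_1,D_2)$.
\end{lemma}

\begin{proof}
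The first claim is a direct calculation; note that $\Phi\ge uv>0$. The linear form $(2D_1-2u-v)x_1+(2D_2-u-2v)x_2$ has positive coefficients. It takes the values $2\Phi$ and $\Phi$ at the vectors (\ref{basis}), and the value $\Phi$ at their difference $(u+v-D_2,D_1-u)$. Let $x$ minimize this form over the nonnegative points of a coset of $\Gamma$ in $\Z^2$. Subtracting any of the three vectors from $x$ must produce a negative coordinate. Thus $x_1<D_2-v$, $x_2<D_1-u$, and either $x_1<u$ or $x_2<v$. Hence $x_1+x_2\le\max(D_1,D_2)-2$, and (\ref{radius}) completes the proof.
\end{proof}

\section{Norms in arithmetic progressions}

Let $\cP$ be the set of primes $p\ne3$ with $p\equiv2\pmod3$ or $p\mid L$. Let $\cB$ be the set of positive integers with no prime factor in $\cP\cup\{3\}$, and let $b$ be its indicator function. The function $b$ is completely multiplicative. Every element of $\cB$ is a norm and is congruent to $1$ modulo $3$.

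Besides the Siegel--Walfisz theorem we use three standard estimates. First, a multiplicative function $f$ with values in $[0,1]$ satisfies
\begin{equation}\label{mean}
\sum_{n\le x}f(n)\ll\frac{x}{\log x}\exp\Big(\sum_{p\le x}\frac{f(p)}p\Big)
\end{equation}
(see \cite[Theorem 01]{HT}). In particular, there are $O(x/\sqrt{\log x})$ norms up to $x$. Second, the Dirichlet series of $b$ is the square root of the zeta function of $\Q(\omega)$ times an Euler product that converges absolutely for $\Re s>1/2$. The Landau--Selberg--Delange theorem \cite[Chapter II.5]{Te} therefore gives a constant $\kappa=\kappa(L)>0$ with
\begin{equation}\label{landau}
\sum_{n\le x}b(n)=\frac{\kappa x}{\sqrt{\log x}}\Big(1+O\Big(\frac1{\log x}\Big)\Big).
\end{equation}
Third, Brun's sieve \cite[Theorem 2.2]{HR}, applied with the primes $p\equiv2\pmod3$, gives
\begin{equation}\label{brun}
\sum_{n\le x}b(n)b(n+\eta)\ll\frac{\eta}{\varphi(\eta)}\,\frac{x}{\log x}\qquad(1\le\eta\le x).
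\end{equation}

We now define local densities. Let $g_3(n)=3$ if $n\equiv1\pmod3$, and $g_3(n)=0$ otherwise. For $p\in\cP$ let $g_p(n)=p/(p-1)$ if $p\nmid n$, and $g_p(n)=0$ otherwise. For the remaining primes let $g_p=1$. Finally, put $g_q=\prod_{p\mid q}g_p$. This function has period $q$ and mean value one.

\begin{lemma}\label{progressions}
Uniformly for $q\le\log x$ and $a\in\Z$,
\[
\sum_{\substack{n\le x\\ n\equiv a\ (\mathrm{mod}\ q)}}b(n)=\frac{g_q(a)}{q}\,\frac{\kappa x}{\sqrt{\log x}}+O\big(x(\log x)^{-7/5}\big).
\]
\end{lemma}

\begin{proof}
Splitting the class into three classes if necessary, we may assume that $3\mid q$ and $q\le3\log x$. Put $d=\gcd(a,q)$. If $a\not\equiv1\pmod3$ or $b(d)=0$, both the sum and $g_q(a)$ vanish. Otherwise put $q'=q/d$ and $y=x/d$. Then $3\mid q'$, and the sum counts the $n\le y$ in $\cB$ with $n\equiv a/d\pmod{q'}$. The class $a/d$ is one of the $\varphi(q')/2$ reduced classes modulo $q'$ that are congruent to $1$ modulo $3$.

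The counts for any two of these classes differ by $O(x(\log x)^{-2})$. Indeed, write $n=rp$, where $p$ is the largest prime factor of $n$. The integers with $p\le z=\exp(\sqrt{\log x})$ contribute $O(xz^{-1/2})$ by \cite[Chapter III.5]{Te}. For fixed $r\in\cB$ coprime to $q'$, the prime $p>z$ runs through one reduced class modulo $q'$, in a subinterval of $(z,y/r]$ that does not depend on the class. For large $x$ the condition $b(p)=1$ is automatic. By the Siegel--Walfisz theorem the number of such $p$ is independent of the class, up to $O(xr^{-1}(\log x)^{-3})$. Summing over $r$ proves the claim.

By M\"obius inversion and (\ref{landau}), the total count over all these classes is
\[
\sum_{e\mid q'}\mu(e)b(e)\sum_{n\le y/e}b(n)=\frac{\kappa y}{\sqrt{\log x}}\prod_{p\mid q'}\Big(1-\frac{b(p)}p\Big)+O\Big(\frac{x(\log\log x)^2}{(\log x)^{3/2}}\Big).
\]
It remains to divide by $\varphi(q')/2$ and to note that
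\[
2\prod_{p\mid q'}\frac{1-b(p)/p}{1-1/p}=3\prod_{p\mid q,\ p\in\cP}\frac p{p-1}=g_q(a).\qedhere
\]
\end{proof}

To handle general costs we need representations of a norm in a prescribed residue class. Let $U$ be the unit group of $\Z[\omega]/3L\Z[\omega]$. For $\xi\in U$ let $\cP_\xi$ be the set of rational primes $\pi\bar\pi$ with $\pi\in\Z[\omega]$ and $\pi\equiv\xi\pmod{3L}$. Call $n\in\cB$ {\em rich} if, for every $\xi\in U$, at least $|U|$ primes from $\cP_\xi$ divide $n$ exactly once.

\begin{lemma}\label{rich}
\begin{itemize}
\item[(i)] Only $o(x/\sqrt{\log x})$ elements $n\le x$ of $\cB$ are not rich.
\item[(ii)] Let $n$ be rich, and let $\beta_0\in\Z[\omega]$ satisfy $|\beta_0|^2\equiv n\pmod{3L}$. Then $n=|\beta|^2$ for some $\beta\equiv\beta_0\pmod{3L}$ that is not divisible by any rational prime.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i). By Dirichlet's theorem for ray classes \cite[Section VII.13]{Ne}, the sum $\sum_{p\in\cP_\xi}1/p$ diverges. Let $\nu_\xi(n)$ count the primes from $\cP_\xi$ that divide $n$ exactly once. By (\ref{mean}), $\sum_{n\le x}b(n)2^{-\nu_\xi(n)}=o(x/\sqrt{\log x})$ for each $\xi$, which implies the claim.

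Part (ii). Choose distinct primes $\pi_\xi\bar\pi_\xi$, $\xi\in U$, that divide $n$ exactly once and have $\pi_\xi\equiv\xi\pmod{3L}$. All prime factors of $n$ split in $\Z[\omega]$. Using just one prime above each of them, we obtain $\beta_1$ with $|\beta_1|^2=n$ that is divisible by every $\pi_\xi$ and by no rational prime. Choose the sign of $\beta_1$ so that the class $\gamma=\beta_0/\beta_1\in U$ is congruent to $1$ modulo $\sqrt{-3}$.

Since $\gamma\bar\gamma=1$, every class $\xi=c+\bar\gamma\bar c$ satisfies $\bar\xi=\gamma\xi$. We can make $\xi$ invertible by choosing $c$ modulo each prime $p\mid3L$. For $p=3$ take $c=1$. For inert $p$, one of $c=1$ and $c=\omega$ works. For split $p$, take $c$ congruent to $1$ and $0$ modulo the two primes above $p$. Then $\beta=\beta_1\bar\pi_\xi/\pi_\xi$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{typical}}

\subsection*{The lower bound}
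Let $X$ be large and put $h=\lambda^{-1}(\log X)^{1/4}$. Suppose that $\sqrt X<N\le X$ and $E_l(N)\le h$. By (\ref{unit}) and Lemma \ref{necessary}, $3LN=Q(D,d)-n$, where $D=O(\sqrt X)$, $d=O(h)$, and $n=O(h\sqrt X)$ is a norm. The number of such triples $(D,d,n)$ is $O(h^2X/\sqrt{\log X})=O(\lambda^{-2}X)$, as required.

\subsection*{A variance estimate}
Put $w=3+\lambda^4$ and $W=\prod_{p\le w}p$. Let $T$ be a large integer, let $h$ be the largest multiple of $W$ not exceeding $(\lambda/3)(\log T)^{1/4}$, and put $\delta=\kappa/\sqrt{\log T}$. Thus $\delta h^2\to\kappa\lambda^2/9$. Below, $o(\cdot)$ refers to $T\to\infty$ with $\lambda$ fixed, while the constants in $O(\cdot)$ and $\ll$ do not depend on $\lambda$. Consider the sets of integer pairs
\begin{align*}
\cR&=\{(t,m):\ T<t\le2T,\ 0\le m<5T\},\\
\cI&=\{(i,d):\ 2h<i\le3h,\ 0<d\le h\}.
\end{align*}
For $\iota=(i,d)\in\cI$ put $s=2i-d$, so that $3h<s<6h$ and $4Q(i,d)=s^2+3d^2$. Define
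\[
n_\iota=n_\iota(t,m)=Q(t+i,d)-(t^2+m)=st+Q(i,d)-m .
\]
On $\cR$ the function $n_\iota$ takes values in $[hT,13hT]$, and it takes each value $O(T/h)$ times. We claim that the function $F=b-\delta g_W$ satisfies
\begin{equation}\label{variance}
\sum_{(t,m)\in\cR}\Big(\sum_{\iota\in\cI}F(n_\iota)\Big)^2\ll\lambda^{-2}\delta^2h^4T^2 .
\end{equation}

Expand the square. For $\iota=(i,d)$ and $\iota'=(i',d')$ write $n=n_\iota$, $n'=n_{\iota'}$, $s'=2i'-d'$ and $\eta=Q(i',d')-Q(i,d)$. Then
\begin{equation}\label{difference}
n'-n=(s'-s)t+\eta .
\end{equation}
We need an upper bound for $V(\iota,\iota')=\sum_{\cR}F(n)F(n')$.

Suppose first that $s=s'$. We use the inequality
\[
F(n)F(n')\le b(n)b(n')+\delta^2W^2 .
\]
If $\iota=\iota'$, then (\ref{landau}) gives $V(\iota,\iota)\ll\delta T^2$. These terms contribute $O(\delta h^2T^2)=O(\lambda^{-2}\delta^2h^4T^2)$. If $\iota\ne\iota'$, then $0<|\eta|\le h^2$, and (\ref{brun}) bounds $V(\iota,\iota')$ from above by $O(\delta^2T^2\log h)$. There are $O(h^3)$ such pairs, so they contribute at most $o(\delta^2h^4T^2)$.

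Now suppose that $q=|s-s'|>0$, and note that $q\le3h$. Write $F=H+\delta G$, where
\[
H=b-\delta g_{qW},\qquad G=g_{qW}-g_W .
\]
The mean value of $g_{qW}$ on the class $a$ modulo $q$ is $g_q(a)$. Also $\log x=\log T+O(\log\log T)$ for $hT\le x\le13hT$. Hence, by Lemma \ref{progressions}, the sum of $H$ over any class modulo $q$ in any subinterval of $[hT,13hT]$ is $O(\delta hT(\log T)^{-9/10})$. When the value of $n$ is fixed, $t$ runs through an interval, and by (\ref{difference}) $n'$ runs through a set of this kind. The same holds with $n$ and $n'$ interchanged. The sums of $|F|$ and $\delta|G|$ over $[hT,13hT]$ are $O(\delta hT)$. Therefore
\begin{align*}
V(\iota,\iota')-\delta^2\sum_\cR G(n)G(n')&=\sum_\cR F(n)H(n')+\delta\sum_\cR H(n)G(n')\\
&=O\big(\delta^2h^2T^2(\log T)^{-9/10}\big)=o(\delta^2T^2).
\end{align*}
By periodicity we obtain, uniformly in $\iota$ and $\iota'$,
\[
V(\iota,\iota')=5\delta^2T^2\big(M(\iota,\iota')+o(1)\big),
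\]
where $M(\iota,\iota')$ is the mean of $G(n)G(n')$ over $(t,m)$ modulo $qW$.

If $p\nmid q$, then $n$ and $n'$ are independent and uniformly distributed modulo $p$. If $p\mid q$, then $n$ is uniformly distributed and $n'\equiv n+\eta$. Let $c_p$ be the mean of $g_p(n)g_p(n+\eta)$ over $n$ modulo $p$. The Chinese remainder theorem gives
\[
M(\iota,\iota')=\prod_{p\mid q}c_p-\prod_{p\mid q,\ p\le w}c_p .
\]
All $c_p$ are nonnegative and $c_3\le3$. For $p\ne3$ we have $c_p\le p/(p-1)$, and $c_p\le1$ if $p\nmid\eta$. Let $e$ be the product of the primes $p>3$ that divide both $q$ and $\eta$. Then $M(\iota,\iota')\le6e/\varphi(e)$, and $M(\iota,\iota')\le0$ if $e\le w$.

Moreover, $e\le3h$, $s'\equiv s\pmod e$, and $d'\equiv\pm d$ modulo each prime factor of $e$. So a given value of $e$ arises from $O(\tau(e)h^4/e^2)$ pairs $(\iota,\iota')$, where $\tau$ is the divisor function. The sum of $M(\iota,\iota')$ over all pairs with $s\ne s'$ is therefore at most a constant times
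\[
h^4\sum_{e>w}\frac{\tau(e)}{e\varphi(e)}\ll h^4w^{-1/2}\le\lambda^{-2}h^4 .
\]
This proves (\ref{variance}).

\subsection*{The upper bound}
Suppose that $3\mid t^2+m$. Since $W\mid h$, the mean of $g_W(n_\iota)$ over $\cI$ is the product, over $p\le w$, of the means of $g_p(Q(x,y)-t^2-m)$ over $(x,y)$ modulo $p$. For $p=3$ this mean is $2$, because $Q(x,y)\equiv(x+y)^2\pmod3$. For $p\equiv2\pmod3$ the form $Q$ takes each value modulo $p$ at most $p+1$ times, so the mean is at least $1-1/(p^2-p)$. For the finitely many other $p\in\cP$ it takes each value at most $2p-1$ times, so the mean is at least $1-1/p$. Hence
\[
\sum_{\iota\in\cI}g_W(n_\iota)\ge c_0h^2
\]
with $c_0>0$ depending only on $L$.

By (\ref{variance}) and Chebyshev's inequality, all but $O(\lambda^{-2}T^2)$ of the pairs $(t,m)\in\cR$ with $3\mid t^2+m$ have $n_\iota\in\cB$ for at least $c_0\delta h^2/2$ indices $\iota$. By Lemma \ref{rich}(i), the number of triples $(t,m,\iota)$ for which $n_\iota$ lies in $\cB$ but is not rich is
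\[
h^2\cdot O(T/h)\cdot o(\delta hT)=o(\delta h^2T^2).
\]
So, after a further $o(T^2)$ pairs are discarded, each remaining pair has a rich $n_\iota$.

Let $N$ be such that $t=\lfloor\sqrt{3LN}\rfloor$ lies in $(T,2T]$, and put $m=3LN-t^2$. Then $(t,m)\in\cR$, and distinct $N$ give distinct pairs. Thus, for all but $O(\lambda^{-2}T^2)$ of these $N$, there is $(i,d)\in\cI$ such that
\[
n=|\alpha|^2-3LN\quad\text{is rich, where}\quad\alpha=D_1+D_2\omega,\ \ D_1=t+i,\ \ D_2=t+i-d .
\]
Fix such an $N$. As $\gcd(l_1,l_2)=1$, the congruences
\begin{equation}\label{congruences}
(u,v)\equiv(0,D_2)\pmod{l_1},\qquad(u,v)\equiv(D_1,0)\pmod{l_2}
\end{equation}
have a solution $(u_0,v_0)$. For every solution, the vectors (\ref{basis}) lie in $l_1\Z\times l_2\Z$, and so $L\mid\Phi$. By (\ref{identity}), the number $\beta_0=\alpha-\sqrt{-3}(v_0-u_0\omega)$ satisfies $|\beta_0|^2\equiv n\pmod{3L}$. Let $\beta$ be given by Lemma \ref{rich}(ii). Then $\beta=\alpha-\sqrt{-3}(v-u\omega)$ for a solution $(u,v)$ of (\ref{congruences}), and for this solution $\Phi=LN$.

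Since $|\beta|=O(\sqrt{hT})$, both $u$ and $v$ equal $t/3+O(\sqrt{hT})$. Hence Lemma \ref{sufficient} applies. It gives a lattice $\Gamma\subset l_1\Z\times l_2\Z$ of determinant $LN$ with $\rho(\Delta,\Gamma)\le\sqrt{3LN}+3h$. The lattice $\Lambda=\diag(l)^{-1}\Gamma\subset\Z^2$ has determinant $N$. If $\Z^2/\Lambda$ were not cyclic, some prime would divide all coordinates of the vectors (\ref{basis}). It would then divide $u,v,D_1,D_2$, and hence $\beta$, which is impossible. By (\ref{radius}),
\[
E_l^{\cyc}(N)\le3h\le\lambda(\log N)^{1/4}.
\]
Summing the numbers of exceptions over $T=2^j$ completes the proof.

\section{Proof of Theorem \ref{extreme}}

For $z,m\in\Z$ let $C(z,m)=\{(i,d)\in\Z^2:Q(z+i,d)=m\}$. In the plane of the numbers $i+d\omega$, this set lies on a circle centred on the real axis.

\begin{lemma}\label{circles}
Let $0<\epsilon<1/2$, let $r$ be sufficiently large, and let $n$ be the product of the first $r$ primes congruent to $1$ modulo $3$. Then $\Omega=[-n,n]^2\cap\Z^2$ can be covered by $O(n^22^{-(1-\epsilon)r})$ sets $C(z,m)$.
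\end{lemma}

\begin{proof}
Consider the $21n^2$ pairs $(z,m)$ with $0<z\le3n$, $0<m\le7n^2$ and $n\mid m$. Let $(i,d)\in\Omega$, and let $\nu(d)$ be the number of primes that divide both $d$ and $n$. For a prime $p\mid n$, the congruence $Q(x,d)\equiv0\pmod p$ has one solution if $p\mid d$ and two otherwise. So $n\mid Q(x,d)$ for exactly $2^{r-\nu(d)}$ integers $x\in(n,2n]$. They give distinct pairs $(z,m)=(x-i,Q(x,d))$ of our family with $(i,d)\in C(z,m)$.

Select each pair independently with probability $2^{-(1-\epsilon)r}$, and put $g=\lceil\epsilon r/2\rceil$. A point with $\nu(d)<g$ remains uncovered with probability at most $\exp(-2^{\epsilon r/2})\le2^{-r}$. The proportion of residues $d$ modulo $n$ with $\nu(d)\ge g$ is at most
\[
\frac1{g!}\Big(\sum_{p\mid n}\frac1p\Big)^g\le\Big(\frac{3(1+\log r)}{g}\Big)^g\le2^{-r}.
\]
Thus the expected number of selected pairs plus uncovered points is $O(n^22^{-(1-\epsilon)r})$. Fix a selection that does not exceed the expectation, and cover each remaining point $(i,d)$ by $C(0,Q(i,d))$.
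\end{proof}

Let $C(z_j,m_j)$, $1\le j\le J$, be such a cover. Each set contains at most two points with $d=0$, so $J\ge n$. Let $p_1,\dots,p_J$ be the first $J$ primes that are congruent to $2$ modulo $3$ and do not divide $L$, and put $P=p_1^2\cdots p_J^2$. By the Chinese remainder theorem there are integers $t$ and $N$ with
\begin{gather*}
t\equiv z_j,\qquad3LN\equiv m_j-p_j\pmod{p_j^2}\qquad(1\le j\le J),\\
3LP\le t\le4LP,\qquad t^2\le3LN<t^2+3LP .
\end{gather*}
In particular $t\le\sqrt{3LN}<t+1$ and $N\ge P^2\ge4^n$.

If $(i,d)\in C(z_j,m_j)$, then
\[
Q(t+i,d)-3LN\equiv p_j\pmod{p_j^2}.
\]
Hence $Q(t+i,d)-3LN$ is not a norm for any $(i,d)\in\Omega$. Lemma \ref{necessary} with $h=n/20$, together with (\ref{unit}), now gives
\begin{equation}\label{large}
E_l(N)\ge E(LN)>n/20 .
\end{equation}

By the prime number theorem for progressions, $r\sim\log n/\log\log n$ and $\log N\ll\log P\ll J\log J$. So, for large $r$, the number $Y=\log N$ satisfies
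\[
Y\le n^2\exp\Big(-(1-2\epsilon)(\log2)\frac{\log n}{\log\log n}\Big).
\]
In particular $n\ge Y^{1/2}$, whence $\log n/\log\log n\ge\log Y/(2\log\log Y)$. Consequently
\[
n\ge Y^{1/2}\exp\Big((1-2\epsilon)\frac{\log2}{4}\,\frac{\log Y}{\log\log Y}\Big).
\]
Choose $\epsilon$ with $(1-2\epsilon)(\log2)/4>c$ and let $r\to\infty$. The theorem follows from (\ref{large}).

\section{Proof of Theorem \ref{three}}\label{sec3d}

Let $k=3$ and
\begin{align*}
\Lambda_0&=\{x\in\Z^3:\ 2x_1+9x_2+35x_3\equiv0\ (\mathrm{mod}\ 84)\}\\
&=\{x\in\Z^3:\ x_1+x_2\equiv0\ (\mathrm{mod}\ 7),\ \ x_3\equiv2x_1-3x_2\ (\mathrm{mod}\ 12)\}.
\end{align*}
Let $\Sigma\subset\mathrm{GL}_3(\Z)$ be the group of linear parts of the affine symmetries of $\Delta$. After scaling by $10$ and interchanging two coordinates, Xue's result reads as follows.

\begin{theo}[{Xue \cite[Theorem 1.2]{Xue}}]\label{xue}
A lattice $\Gamma\subset\R^3$ with $10\Delta+\Gamma=\R^3$ has determinant at most $84$. Such lattices of determinant $84$ are exactly the lattices $\sigma\Lambda_0$, $\sigma\in\Sigma$.
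\end{theo}

Put
\[
B=\begin{pmatrix}-2&3&4\\2&-3&3\\2&3&-1\end{pmatrix},\qquad
K=\begin{pmatrix}0&-1&-2\\0&-1&1\\0&1&-1\end{pmatrix}.
\]
The columns of $B$ form a basis of $\Lambda_0$, and
\begin{equation}\label{flat}
\det(B+wK)=84-12w^2 .
\end{equation}
The local optimality of $\Lambda_0$ was proved by Forcade and Lamoreaux \cite{FL} and by Dougherty and Faber \cite{DF}. We follow the idea of linearizing the covering condition at the deepest holes, as in \cite{DF}, and extract a quantitative statement.

\begin{lemma}\label{stability}
There is $\epsilon_0\in(0,1)$ with the following property. Let $0<\epsilon\le\epsilon_0$, and let $\Gamma\subset\R^3$ be a lattice with $\rho(\Delta,\Gamma)=10$ and $\det(\Gamma)\ge84-\epsilon$. Then, for some $\sigma\in\Sigma$, the lattice $\sigma\Gamma$ has a basis matrix $B+wK+Z$ with $|w|\ll\epsilon^{1/2}$ and $\|Z\|\ll\epsilon$.
\end{lemma}

\begin{proof}
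If $\rho(\Delta,\Gamma)=10$, the successive minima of $\Gamma$ are bounded above. If also $\det(\Gamma)\ge83$, they are bounded below, by Minkowski's second theorem. By Mahler's criterion and the continuity of $\rho$, these lattices form a compact set. Theorem \ref{xue} then shows that, for small $\epsilon_0$, some $\sigma\Gamma$ has a basis matrix $M$ in any prescribed neighbourhood of $B$. Note that $\rho(\Delta,\sigma\Gamma)=10$.

Denote the columns of a variable matrix $M$ by $a,b,c$, and consider the following table.
\[
\begin{array}{c|c|ccc|c}
j&q&v^{(1)}&v^{(2)}&v^{(3)}&\theta_j\\ \hline
1&(5,2,3)&b-a&a&b&20\\
2&(1,2,7)&a+b&a&2a+b&20\\
3&(6,3,1)&c-a&c&b-a&17\\
4&(4,4,2)&c&c-a-b&a&17\\
5&(1,7,2)&c-b&2a-b&a&13\\
6&(5,3,2)&b-a&c&a&13\\
7&(3,6,1)&c-a-b&c-b&a+c&13\\
8&(1,1,8)&a+b&2a+b&2a+b-c&13
\end{array}
\]
Row $j$ defines a linear form $f_j(M)=v^{(1)}_1+v^{(2)}_2+v^{(3)}_3$ and a set
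\[
S_j(M)=\{x\in\R^3:\ x_1+x_2+x_3\ge0,\ \ x_i\le v^{(i)}_i\ \text{ for }i=1,2,3\}.
\]
For $M$ near $B$, this set is a translate of $-f_j(M)\Delta$. At $M=B$ we have $v_i^{(i)}=q_i$, so $f_j(B)=10$ and $S_j(B)=q-10\Delta$.

The only points of $\Lambda_0$ in the closed simplex $S_j(B)$ are $0,v^{(1)},v^{(2)},v^{(3)}$. To check this, write such a point as $q-x$ with $x\in10\Delta\cap\Z^3$. The congruence modulo $7$ leaves at most $15$ pairs $(x_1,x_2)$, and the congruence modulo $12$ then determines $x_3$. In the first row, for example, $x_1+x_2\in\{0,7\}$. The value $0$ forces $x_3\equiv11$, which is too large. The value $7$ gives $x_3\equiv2+5x_1$, and $x_3\le3$ leaves $x_1\in\{0,2,5,7\}$. In rows $2,\dots,8$ the two possible values of $x_1+x_2$ give, respectively, $4+0$, $2+2$, $2+2$, $1+3$, $1+3$, $3+1$ and $3+1$ solutions.

By continuity, for $M$ near $B$ the simplex $S_j(M)$ contains no point of $M\Z^3$ other than $0,v^{(1)},v^{(2)},v^{(3)}$. Each of these lies on one of its bounding planes, so its interior is free of lattice points. Hence $f_j(M)\le\rho(\Delta,M\Z^3)$. For our basis matrix $M=B+Y$ this means that
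\begin{equation}\label{signs}
f_j(Y)\le0\qquad(1\le j\le8).
\end{equation}

We need two facts about the forms $f_j$. First, the derivative of the determinant at $B$ is the linear form
\[
f=-6a_1+15a_2+21a_3+8b_1-6b_2+14b_3+12c_1+12c_2,
\]
and adding up the rows of the table shows that
\begin{equation}\label{multipliers}
5f=\sum_{j=1}^8\theta_jf_j .
\end{equation}
Second, the common kernel of the $f_j$ is $\R K$. Indeed, all $f_j$ vanish at $K$. Conversely,
\begin{gather*}
f_2-f_1=2a_1+2a_3,\qquad f_7+f_8-f_3=a_1+2a_2+4a_3,\\
f_5+f_6-f_4=-a_1+3a_2+a_3,
\end{gather*}
so $a=0$ on the kernel. The forms $f_1,f_6,f_3,f_4,f_8$ then determine $b_1,c_2,c_1,b_2,c_3$, in this order, in terms of $b_3$.

Write $Y=wK+Z$ with $Z$ orthogonal to $K$, and put $y=-f(Y)=-f(Z)$. By (\ref{signs}) and (\ref{multipliers}), $5y=\sum_j\theta_j|f_j(Z)|$. By the second fact, $\|Z\|\ll y$. Expanding the determinant at $B+wK$ and using (\ref{flat}), we get
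\[
84-\epsilon\le\det M=84-12w^2-y+O(\|Y\|\,y).
\]
If $\epsilon_0$ is small, the error term is at most $y/2$. Hence $12w^2+y/2\le\epsilon$, and the lemma follows.
\end{proof}

We can now prove Theorem \ref{three}. By (\ref{unit}) it suffices to treat unit costs. We may assume that $h\le X^{1/15}$, since otherwise the bound is trivial. Put $T=X^{1/3}$.

Let $N\le X$ and $E(N)\le h$. By (\ref{radius}) there is a lattice $\Lambda\subset\Z^3$ of determinant $N$ with
\[
R=\rho(\Delta,\Lambda)\le10(N/84)^{1/3}+h\ll T .
\]
If $R<252h/\epsilon_0$, then $N\le R^3\ll h^3$, and this accounts for $O(h^3)$ values of $N$. Otherwise the lattice $(10/R)\Lambda$ has covering radius $10$ and determinant at least $84(1-h/R)^3\ge84-252h/R$. We apply Lemma \ref{stability} with $\epsilon=252h/R$ and scale back. Since $\Sigma\subset\mathrm{GL}_3(\Z)$, we find that $N$ is the determinant of an integer matrix
\[
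\tfrac R{10}B+w'K+Z',\qquad|w'|\ll(hT)^{1/2},\quad\|Z'\|\ll h .
\]
This matrix lies within distance $O(h)$ of $h(iB+jK)$ for some integers $i=O(T/h)$ and $j=O((T/h)^{1/2})$. There are $O((T/h)^{3/2})$ such pairs $(i,j)$, and each accounts for $O(h^9)$ integer matrices. The number of possible $N$ is therefore
\[
O\big(h^3+(T/h)^{3/2}h^9\big)=O\big(X^{1/2}h^{15/2}\big).
\]

\begin{thebibliography}{99}

\bibitem{AMZ} F. Aguil\'o, A. Miralles and M. Zaragoz\'a, {\em Optimal extensions and quotients of 2-Cayley digraphs}, arXiv:1505.06010.

\bibitem{Al} I. Aliev, {\em On the lattice programming gap of the group problems}, Oper. Res. Lett. {\bf 43} (2015), 199--202; arXiv:1404.6967.

\bibitem{BCH} J.-C. Bermond, F. Comellas and D. F. Hsu, {\em Distributed loop computer networks: a survey}, J. Parallel Distrib. Comput. {\bf 24} (1995), 2--10.

\bibitem{COU} L. Clozel, H. Oh and E. Ullmo, {\em Hecke operators and equidistribution of Hecke points}, Invent. Math. {\bf 144} (2001), 327--351.

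\bibitem{DF} R. Dougherty and V. Faber, {\em The degree-diameter problem for several varieties of Cayley graphs I: the abelian case}, SIAM J. Discrete Math. {\bf 17} (2004), 478--519.

\bibitem{EH} P. Erd\H{o}s and D. F. Hsu, {\em Distributed loop network with minimum transmission delay}, Theoret. Comput. Sci. {\bf 100} (1992), 223--241.

\bibitem{Fa} I. F\'ary, {\em Sur la densit\'e des r\'eseaux de domaines convexes}, Bull. Soc. Math. France {\bf 78} (1950), 152--161.

\bibitem{FYAV} M. A. Fiol, J. L. A. Yebra, I. Alegre and M. Valero, {\em A discrete optimization problem in local networks and data alignment}, IEEE Trans. Comput. {\bf 36} (1987), 702--713.

\bibitem{FL} R. Forcade and J. Lamoreaux, {\em Lattice-simplex coverings and the 84-shape}, SIAM J. Discrete Math. {\bf 13} (2000), 194--201.

\bibitem{Go} R. E. Gomory, {\em On the relation between integer and noninteger solutions to linear programs}, Proc. Nat. Acad. Sci. U.S.A. {\bf 53} (1965), 260--265.

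\bibitem{HR} H. Halberstam and H.-E. Richert, {\em Sieve Methods}, Academic Press, 1974.

\bibitem{HT} R. R. Hall and G. Tenenbaum, {\em Divisors}, Cambridge University Press, 1988.

\bibitem{Ho} C. Hooley, {\em On the intervals between numbers that are sums of two squares. IV}, J. Reine Angew. Math. {\bf 452} (1994), 79--109.

\bibitem{HS} S. Ho\c{s}ten and B. Sturmfels, {\em Computing the integer programming gap}, Combinatorica {\bf 27} (2007), 367--382.

\bibitem{HX} F. K. Hwang and Y. H. Xu, {\em Double loop networks with minimum delay}, Discrete Math. {\bf 66} (1987), 109--118.

\bibitem{MS} J. Marklof and A. Str\"ombergsson, {\em Diameters of random circulant graphs}, Combinatorica {\bf 33} (2013), 429--466.

\bibitem{Ne} J. Neukirch, {\em Algebraic Number Theory}, Springer, 1999.

\bibitem{Ri} I. Richards, {\em On the gaps between numbers which are sums of two squares}, Adv. Math. {\bf 46} (1982), 1--2.

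\bibitem{Ro} {\O}. J. R{\o}dseth, {\em Weighted multi-connected loop networks}, Discrete Math. {\bf 148} (1996), 161--173.

\bibitem{Te} G. Tenenbaum, {\em Introduction to Analytic and Probabilistic Number Theory}, 3rd ed., American Mathematical Society, 2015.

\bibitem{WC} C. K. Wong and D. Coppersmith, {\em A combinatorial problem related to multimodule memory organizations}, J. Assoc. Comput. Mach. {\bf 21} (1974), 392--402.

\bibitem{Xue} F. Xue, {\em A criterion for lattice coverings and the lattice covering density of a tetrahedron}, preprint, December 2026, arXiv:2611.40050.

\bibitem{ZX} J. Zhou and X. Xu, {\em On infinite families of optimal double-loop networks with non-unit steps}, Ars Combin. {\bf 97A} (2010), 81--95.

\end{thebibliography}

\end{document}
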